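# Smooth and Rough Initial Guesses in the Local Minimax Algorithm for Nonsmooth Saddle Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao and Zhou proposed a local minimax algorithm for locally Lipschitz functionals and proved that it is strictly descending. This paper shows that descent cannot be improved to convergence, even for the Dirichlet problem $-\Delta u=f(u)$. Let $f(s)=h(s)-c\,\mathrm{sign}\,s$, where $c>0$ and $h$ is an odd, subcritical, superlinear nonlinearity of Nehari type that is smooth near $0$. Given any nonzero compactly supported profile, we construct on sufficiently large domains a $C^\infty$ initial guess from which the algorithm converges to a non-critical point near the peak of that profile.

The failure disappears if the gradient of the initial guess is not Lipschitz on any set of positive measure. This property is generic and independent of $f$. From such a guess the iterates approach a set of critical points for every measurable subcritical $f$. Here we assume that the peak selection is continuous, the support space is spanned by critical points, the iterates are bounded and stay away from that space, and the maximal step size is small.

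**Keywords.** Local Minimax Algorithm, Discontinuous Nonlinearity, Jamming, Generic Convergence

**AMS(MOS) subject classifications.** 58E05, 49J52, 65K10, 35J61

**Abbreviated title.** Smooth and Rough Initial Guesses

## 1 Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^\infty$ boundary, and let $H=H_0^1(\Omega)$ with $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$ and norm $\|\cdot\|$. Let $f:\mathbb R\to\mathbb R$ be a Borel function such that
$$|f(s)|\le C(1+|s|^{q-1}),\qquad 2<q<2^*, \tag{1.1}$$
where $2^*=2n/(n-2)$ for $n\ge3$ and $2^*=\infty$ otherwise. The problem $-\Delta u=f(u)$, $u|_{\partial\Omega}=0$, has the locally Lipschitz energy
$$J(u)=\frac12\|u\|^2-\int_\Omega F(u),\qquad F(s)=\int_0^sf. \tag{1.2}$$
A point $u$ is *critical* if $0\in\partial J(u)$, where $\partial J(u)\subset H$ is Clarke's generalized gradient [2, 3].

Li and Zhou [8] introduced the local minimax method for computing saddle points of $C^1$ functionals, and its convergence is well understood [9, 10]. Yao and Zhou [16] extended the method to locally Lipschitz functionals, with (1.2) as their example. They showed that a descending step exists at every non-critical iterate, but gave no convergence theorem. Yao later designed a convergent minimax method for upper semi-differentiable functionals [14]; see also [15]. That one-sided hypothesis excludes convex kinks such as that of $\int|u|$.

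In finite dimensions, convex kinks are known to defeat steepest descent. Wolfe [13] gave a zigzagging example with exact line search. Asl and Overton [1] proved that on $a|x_1|+x_2+\dots+x_n$, with $a$ large, the gradient method with Armijo–Wolfe steps fails from every starting point with $x_1\ne0$. The usual remedy is to change the algorithm and collect subgradients from a neighborhood of the iterate [7, 11]. These examples do not decide what happens for (1.2). There a kink involves a level set of positive measure, so a zigzag must be sustained simultaneously on a continuum of points.

We prove two results about the unmodified algorithm of [16].

* **It can fail from $C^\infty$ initial guesses** (Theorem 2.1). It suffices to subtract any positive multiple of $\mathrm{sign}\,s$ from the nonlinearity in the example of [16] and to enlarge the domain. The peak on each ray remains unique and continuous, and $J$ is strictly differentiable at every iterate. As the domain grows, the false limit can be placed arbitrarily close to the peak of any nonzero compactly supported function.

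* **This failure cannot occur from rough initial guesses** (Theorem 3.1). We call $v$ rough if $\nabla v$ is not Lipschitz on any set of positive measure. Assume the customary hypotheses on the peak selection and the iterates, and a condition on the steps that holds when the maximal step size is small. Then a run from a rough guess approaches a set of critical points, with no assumption on $f$ beyond (1.1).

Thus for (1.2), in contrast to [1], failure is possible but exceptional, and one explicit perturbation of the initial guess removes it. We know of no earlier result of either kind for this problem. The second result is similar in spirit to the regularization of differential equations by irregular perturbations [5], although only the initial guess is perturbed here. Both results concern the Laplacian and the algorithm in function space. We make no claim about the $p$-Laplacian or about discretizations.

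Section 2 contains the counterexample and Section 3 the convergence theorem. Section 4 applies both to the example of [16].

### 1.1 The Algorithm and Some Preliminaries

Let $K=(-\Delta)^{-1}$ with zero boundary values, $q'=q/(q-1)$, and $W=W^{2,q'}(\Omega)\cap H$ with the sum of the two norms. The operator $K$ is bounded from $L^{q'}$ to $W$ and compact from $L^{q'}$ to $H$. We use the standard elliptic estimates of [6] freely.

Let $L\subset H$ be a finite-dimensional subspace, $\mathcal P$ the orthogonal projection onto $L^\perp$, and $S$ the unit sphere of $L^\perp$. A *peak selection* is a map $p:S\to H$ such that $p(v)$ is a local maximum point of $J$ on $[L,v]=L+\mathbb Rv$. In this setting the flow chart of [16] is as follows.

**Step 1:** Choose $v_0\in S$, $\lambda>0$ and a tolerance. Set $k=0$.

**Step 2:** Compute $u_k=p(v_k)=t_kv_k+\ell_k$, with $\ell_k\in L$.

**Step 3:** Let $z_k$ be the element of least norm in $\partial J(u_k)$. If $z_k=0$, stop.

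**Step 4:** If $k\ge1$ and $\|u_k-u_{k-1}\|$ is below the tolerance, output $u_k$ and stop.

**Step 5:** Put
$$v_k(s)=\frac{v_k-s\,\mathrm{sign}(t_k)\mathcal Pz_k}{\|v_k-s\,\mathrm{sign}(t_k)\mathcal Pz_k\|}.$$
Let $s_k$ be the largest $s=\lambda2^{-m}$, $m\in\mathbb N$, such that $2^m>\|\mathcal Pz_k\|$ and
$$J(p(v_k(s)))-J(u_k)\le-\tfrac14s|t_k|\,\|z_k\|^2. \tag{1.3}$$

**Step 6:** Set $v_{k+1}=v_k(s_k)$, increase $k$ by one and return to Step 2.

A *run* is the sequence obtained when Step 4 is omitted. We need the following known facts.

**LEMMA 1.1.**

(1) ([2, 3]) *$J$ is Lipschitz on bounded sets and $\partial J$ has a closed graph. Each element of $\partial J(u)$ has the form $u-K\xi$, where $\xi\in L^{q'}$ and $\xi(x)\in\partial F(u(x))$ a.e.*

(2) ([3, Theorem 2.3.10]) *If $u=p(v)$, some $\zeta\in\partial J(u)$ is orthogonal to $[L,v]$. The element $z$ of least norm in the convex set $\partial J(u)$ satisfies $\langle\zeta,z\rangle\ge\|z\|^2$.*

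(3) ([16, Lemmas 2.1 and 2.3]) *If $p$ is continuous at $v_k$, $t_k\neq0$ and $z_k\ne0$, then (1.3) holds strictly for all sufficiently small $s>0$.*

By (2), a nonzero $z_k$ does not lie in $[L,v_k]$, so the denominator in Step 5 is nonzero.

The first case of the next lemma rests on the continuity theorem of Marcus and Mizel [12]. We include the short argument needed in $H$.

**LEMMA 1.2.** *Let $u\in H$. Suppose that $\nabla u\ne0$ a.e., or that $f$ is continuous at $u(x)$ for a.e. $x$. Then $J$ is strictly differentiable at $u$ and $\partial J(u)=\{u-Kf(u)\}$. If $u_j\to u$ and $\zeta_j\in\partial J(u_j)$, then $\zeta_j\to u-Kf(u)$ in $H$.*

*Proof.* Let $u_j\to u$ in $H$. We claim that $f(u_j)\to f(u)$ in measure. This is clear in the second case.

In the first case, let $g$ be a bounded Borel function and $\mathcal G(s)=\int_0^sg$. The chain rule gives $\nabla\mathcal G(u_j)=g(u_j)\nabla u_j$ a.e. [17, Theorem 2.1.11]. Since $\mathcal G(u_j)\rightharpoonup\mathcal G(u)$ in $H$ and $\nabla u_j\to\nabla u$ in $L^2$,
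$$\int g(u_j)\,\nabla u\cdot\Phi\to\int g(u)\,\nabla u\cdot\Phi\qquad\text{for all }\Phi\in L^2(\Omega;\mathbb R^n).$$
Apply this to $g$ with $\Phi=g(u)\nabla u$, and to $g^2$ with $\Phi=\nabla u$. We get $\int(g(u_j)-g(u))^2|\nabla u|^2\to0$. The choice $g=\arctan f$ proves the claim.

By (1.1) and Vitali's theorem, $G(y):=y-Kf(y)$ is continuous at $u$. By Fubini's theorem,
$$J(y+d)-J(y)=\int_0^1\langle G(y+\tau d),d\rangle\,d\tau .$$
Hence the Lipschitz constant of $J-\langle G(u),\cdot\rangle$ on a ball about $u$ tends to zero with the radius. All the assertions follow. ∎

## 2 Failure of the Algorithm from Smooth Initial Guesses

In this section $L=\{0\}$ and
$$f(s)=h(s)-c\,\mathrm{sign}\,s,\qquad F(s)=F_0(s)-c|s|,\qquad F_0(s)=\int_0^sh,\qquad c\ge0. \tag{2.1}$$
We assume:

**(h)** The function $h$ is odd, satisfies (1.1), and is $C^\infty$ near $0$ with $h'(0)=0$. The quotient $h(s)/s$ is strictly increasing on $(0,\infty)$. There is $\theta>2$ such that $sh(s)\ge\theta F_0(s)$ for large $s$.

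For instance, $h(s)=s^3$ is allowed when $n\le3$. By monotonicity, $f$ has at most countably many discontinuities.

### 2.1 The Peak Selection and a Local Inverse of the Laplacian

The first lemma is the usual Nehari argument.

**LEMMA 2.1.** *For each $y\in H\setminus\{0\}$ there is $t(y)>0$ such that $t\mapsto J(ty)$ increases strictly on $[0,t(y)]$ and decreases strictly on $[t(y),\infty)$. The maps $t(y)$ and $p(y):=t(y)y$ are continuous, $\inf_y\|p(y)\|>0$, and*
$$J(p(y))\ge\Big(\frac12-\frac1\theta\Big)\|p(y)\|^2-C. \tag{2.2}$$

*Proof.* We have $J(ty)=\int_0^t\tau(\|y\|^2-m(\tau))\,d\tau$, where $m(\tau)=\tau^{-1}\int f(\tau y)y$. The function $m$ is strictly increasing, because $f(s)/s$ is strictly increasing in $|s|$. By (h), $J(u)\ge\frac14\|u\|^2-C\|u\|^q$ and $J(ty)\to-\infty$ as $t\to\infty$. This gives $t(y)$. It also gives $\inf_y J(p(y))>0$, and hence $\inf_y\|p(y)\|>0$.

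If $0<t_1<t(y)<t_2$, then $J(t_iy')<J(t(y)y')$ for $i=1,2$ and all $y'$ near $y$. This forces $t_1<t(y')<t_2$ and proves continuity.

Finally, let $u=p(y)$ and $0<\tau<1$. Then $\|\tau u\|^2\ge\int f(\tau u)\tau u\ge\theta\int F(\tau u)-C$. Letting $\tau\uparrow1$ gives (2.2). ∎

We use this $p$ as the peak selection. Note that $p(ay)=p(y)$ for $a>0$, and that $p(y)$ is unchanged if $y$ is extended by zero to a larger domain.

Let $B=\{|x|<\varrho\}$ and $d(x)=\varrho^2-|x|^2$. Put $\omega=e^{-1/d}$ in $B$. Functions on $B$ are extended by zero. The next lemma will let us move all the singularities produced by the iteration out of the initial guess and into the limit.

**LEMMA 2.2.** *There is $C_0=C_0(n,\varrho)$ with the following property. For each $\nu>0$ there are linear operators $T,M$ on $L^\infty(B)$ such that:*

(1) *$T\gamma\in C^1(\mathbb R^n)$, both $T\gamma$ and $M\gamma$ vanish outside $B$, $-\Delta T\gamma=\gamma-M\gamma$ in $\mathbb R^n$, and $\|M\gamma\|_\infty\le C_0\|\gamma\|_\infty$.*

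(2) *If $|\gamma|\le\omega$, then $|T\gamma|+|\nabla T\gamma|\le\nu\omega$, and $\|M\gamma\|_{C^m(\mathbb R^n)}\le C_{m,\nu}$ for every $m$.*

(3) *If $\gamma_i\to\gamma$ boundedly a.e., then $M\gamma_i\to M\gamma$ pointwise.*

*Proof.* Multiply the fundamental solution of $-\Delta$ by a smooth cutoff that equals $1$ near $0$ and is supported in the unit ball. The product $\Gamma$ satisfies $|\Gamma|+|\nabla\Gamma|\le C|x|^{1-n}$, and $-\Delta\Gamma$ is the Dirac mass at $0$ minus a smooth function $\psi$ supported in the unit ball. With $\vartheta=\vartheta_0d^2$ and $\vartheta_0>0$ small, set
$$T\gamma(x)=\int_B\vartheta(y)^{2-n}\,\Gamma\Big(\frac{x-y}{\vartheta(y)}\Big)\gamma(y)\,dy,\qquad M\gamma(x)=\int_B\vartheta(y)^{-n}\,\psi\Big(\frac{x-y}{\vartheta(y)}\Big)\gamma(y)\,dy .$$
Then $-\Delta T\gamma=\gamma-M\gamma$ in distributions.

If $y\in B$ and $|x-y|\le\vartheta(y)$, then $|d(x)-d(y)|\le3\varrho\vartheta_0d(y)^2$. For small $\vartheta_0$ this implies
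$$x\in B,\qquad \tfrac14\le\vartheta(x)/\vartheta(y)\le4,\qquad |1/d(x)-1/d(y)|\le1 .$$
In particular $\omega(y)\le3\omega(x)$. This gives the assertions about supports, the bound on $\|M\gamma\|_\infty$, and (3). The function $T\gamma$ is $C^1$ because its Laplacian is bounded. For $|\gamma|\le\omega$ the same inequalities give
$$|T\gamma|+|\nabla T\gamma|\le C\vartheta\omega,\qquad |D^mM\gamma|\le C_m\vartheta^{-m}\omega\qquad\text{in }B.$$
The last bound tends to zero at $\partial B$ for every $m$. Taking $\vartheta_0$ small proves (2). ∎

### 2.2 A Run with a Non-Critical Limit

**THEOREM 2.1.** *Assume (h) and $c>0$. Let $\Omega_0$ be a bounded $C^\infty$ domain containing $0$, let $w_0\in H^1(\mathbb R^n)\setminus\{0\}$ have compact support, and let $\varepsilon>0$. There is $R_0$ such that, for $\Omega=R\Omega_0$ with $R\ge R_0$ and for every $\lambda>0$, some $v_0\in S\cap C^\infty(\overline\Omega)$ generates an infinite run with the following properties.*

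(1) *For every $k$, $J$ is strictly differentiable at $u_k$, $\|z_k\|>1$, and $\|u_k-p(w_0)\|<\varepsilon$.*

(2) *We have $s_k=2^{-k}s_0$ and $s_kt_k<1$. Inequality (1.3) is strict at $s=s_k$, while $J(p(v_k(s)))>J(u_k)$ for all $s\ge2s_k$.*

(3) *The sequence $u_k$ converges in $H$ to a point that is not critical.*

Outside a ball, the iterates will be close to multiples of the torsion function $K1$, changing sign and halving at each step. This is the zigzag of [1, 13]. We construct the whole run at once, by a fixed point argument of Lyapunov–Perron type.

*Proof.* **Part 1: the profile.** Choose $B$ containing $\operatorname{supp}w_0$. We first find $w\in C^\infty(\mathbb R^n)$, vanishing outside $B$, and $\kappa>0$ such that
$$w=p(w),\qquad \|w-p(w_0)\|<\varepsilon/2,\qquad w=\kappa\omega\text{ near }\partial B,\qquad|\nabla w|+|\Delta w|>0\text{ in }B. \tag{2.3}$$

Take $w_1\in C_c^\infty(B)$ close to $w_0$ and put $w_2=w_1+\kappa_1\omega$ with $\kappa_1>0$ small. Let $B'\subset B$ be a closed concentric ball whose interior contains $\operatorname{supp}w_1$. Let $\chi\in C_c^\infty(B)$ equal $1$ near $B'$, and put
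$$w_3=w_2+\chi\,(b\cdot x+b_0|x|^2).$$
For small $(b,b_0)\in\mathbb R^{n+1}$ we have $\nabla w_3\neq0$ on $B\setminus B'$. At a point $x\in B'$, the equations $\nabla w_3=0$ and $\Delta w_3=0$ determine $(b,b_0)$ as a smooth function of $x$. The image of this function is a null set in $\mathbb R^{n+1}$. Choose a small $(b,b_0)$ outside it. Then $w=p(w_3)$ satisfies (2.3), by continuity of $p$ on $H_0^1(B)\setminus\{0\}$.

The function $w$ is not critical on any $\Omega\supset\overline B$. Otherwise Lemma 1.1(1) would give $-\Delta w=h(w)-c$ in $B$ near $\partial B$. At $\partial B$ the left side tends to $0$ and the right side to $-c$.

**Part 2: the parameters.** Fix $\eta=10^{-3}$. Fix $\delta\in(0,1)$ such that $h$ is smooth and $|h|\le\eta c$ on $[-4\delta,4\delta]$. Put
$$\varphi=K1,\qquad\varphi_B=K1_B,\qquad A=\Omega\setminus B,\qquad E=c^2\int_\Omega\varphi .$$
Let $K_0$ be the operator $K$ for $\Omega_0$. Then $\varphi(x)=R^2(K_01)(x/R)$ and $\varphi_B(x)=R^2(K_01_{B/R})(x/R)$. As $R\to\infty$, $K_01_{B/R}\to0$ in $C^1(\overline\Omega_0)$. By Hopf's lemma, $K_01$ is bounded below by a positive multiple of the distance to $\partial\Omega_0$. Therefore
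$$\inf_B\varphi\asymp\|\varphi\|_\infty\asymp R^2,\qquad E\asymp R^{n+2},\qquad\sup_\Omega\varphi_B/\varphi\to0. \tag{2.4}$$

Below, $C$ and $C_i$ depend only on $h,c,w,B,\Omega_0$. We first take $R$ large, so that in particular $c\varphi\ge2$ on $B$. We then take $s_0=\lambda2^{-m_0}$ small. The symbol $o(1)$ refers to $s_0\to0$ with $R$ fixed, and is uniform in all other variables. Put
$$s_k=2^{-k}s_0,\qquad\sigma_k=\|w\|s_k .$$

**Part 3: a map on sequences.** Let $X=\{y\in C^1(\overline\Omega):y|_{\partial\Omega}=0\}$. Let $\mathcal C$ be the set of sequences $(r_k,e_k)_{k\ge0}$ in $X\times X$ such that
$$|r_k|+|\nabla r_k|\le\tfrac12\kappa\omega,\qquad|\Delta r_k|\le C_1\sigma_0, \tag{2.5}$$
$$\big|e_k-\tfrac23(-1)^kc\sigma_k\varphi\big|\le\eta c\sigma_k\varphi,\qquad|\Delta e_k|\le C_1\sigma_k. \tag{2.6}$$
The Laplacians are distributional, and $C_1\ge c$ is chosen below. The set $\mathcal C$ is nonempty and convex. It is compact in the product topology, since $W^{2,2n}$ embeds compactly in $C^1$.

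For an element of $\mathcal C$ define
$$y_k=w+r_k+e_k,\qquad a_k=t(y_k),\qquad u_k=a_ky_k,\qquad\beta_k=\frac{s_k\|y_k\|}{1-s_k\|u_k\|}.$$
We have $\|r_k\|_{C^1}+\|e_k\|_{C^1}=o(1)$. Hence $a_k=1+o(1)$ and $\beta_k=(1+o(1))\sigma_k$. Whatever the value of $C_1$, for small $s_0$ we have
$$|u_k|\le\|w\|_\infty+1,\qquad |a_ke_k|\le\delta,\qquad\beta_k\le2\sigma_k .$$
Split
$$f(u_k)=b_k+\gamma_k,\qquad b_k=h(a_ke_k)-(-1)^kc .$$
On $A$ we have $y_k=e_k$, which has the sign $(-1)^k$. Thus
$$b_k=-(-1)^kc+o(1),\qquad|\gamma_k|\le C1_B. \tag{2.7}$$

We also claim that
$$\sum_{j\ge0}\beta_j|\gamma_j|\le C_2\,\omega. \tag{2.8}$$
Fix $x\in B$. There $|w+r_j|\le C_3\omega$ and $|e_j|\ge\sigma_j$. If $\sigma_j>C_3\omega(x)$, then $y_j(x)$ has the sign $(-1)^j$ and $|u_j(x)|\le2\delta$. Hence
$$|\gamma_j(x)|=|h(a_jy_j(x))-h(a_je_j(x))|\le C\omega(x).$$
For the remaining indices, the sum of the $\beta_j$ is at most $4C_3\omega(x)$. Together with (2.7), this proves (2.8).

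Take $T,M$ from Lemma 2.2 with $\nu=\kappa/(2C_2)$, and define
$$\tilde r_k=T\sum_{j<k}\beta_j\gamma_j,\qquad\tilde e_k=-K\sum_{j\ge k}\beta_j(b_j+M\gamma_j). \tag{2.9}$$
By (2.7), $|\Delta\tilde r_k|\le C\sigma_0$ and $|\Delta\tilde e_k|\le C\sigma_k$ with $C$ independent of $C_1$. We take $C_1$ at least this large. The first bound in (2.5) holds for $\tilde r_k$ by (2.8). Since $\sum_{j\ge k}(-1)^j\sigma_j=\frac23(-1)^k\sigma_k$, the maximum principle gives
$$\big|\tilde e_k-\tfrac23(-1)^kc\sigma_k\varphi\big|\le\sigma_k\big(C\varphi_B+o(1)\varphi\big).$$
By (2.4), the right side is at most $\eta c\sigma_k\varphi$. Thus (2.9) maps $\mathcal C$ into itself.

**Part 4: a fixed point.** We claim that, for each element of $\mathcal C$ and each $k$,
$$f\text{ is continuous at }u_k(x)\text{ for a.e. }x. \tag{2.10}$$
It suffices to show that $\{u_k=a\}$ is null for each discontinuity $a$ of $f$. Recall that $\nabla y_k=0$ and $\Delta y_k=0$ a.e. on any level set of $y_k$.

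On $A$ we have $0<|u_k|\le\delta$, so no discontinuity is met there.

By (2.6), $|\nabla e_k|\le C_R\sigma_k$, where $C_R$ may depend on $R$. Since $|\nabla\omega|/\omega\to\infty$ at $\partial B$, there is an open collar $U\subset B$ of $\partial B$, independent of $s_0$, on which
$$w=\kappa\omega\le\delta,\qquad|\nabla\omega|>(1+2C_R)\omega .$$
On $U$ we have $|u_k|\le2\delta$, so only $a=0$ matters. At a zero of $y_k$ in $U$ we have $\sigma_k\le|e_k|\le\frac32\kappa\omega$, and therefore
$$|\nabla y_k|\ge\kappa\big(|\nabla\omega|-\tfrac12\omega-\tfrac32C_R\omega\big)>0 .$$

On the compact set $B\setminus U$, the function $|\nabla w|+|\Delta w|$ has a positive minimum. So $|\nabla y_k|+|\Delta y_k|>0$ a.e. there when $s_0$ is small. This proves (2.10).

Now consider a convergent sequence of elements of $\mathcal C$. For each $j$, the numbers $a_j,\beta_j$ converge. By (2.10) and Lemma 2.2(3), the functions $b_j,\gamma_j,M\gamma_j$ converge boundedly a.e. The series in (2.9) have uniformly small tails. Hence $\Delta\tilde r_k$ and $\Delta\tilde e_k$ converge in $L^{2n}$, and $\tilde r_k,\tilde e_k$ converge in $C^1$. The map (2.9) is therefore continuous, and it has a fixed point by the Schauder–Tychonoff theorem. From now on we work with this fixed point.

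Since $T\gamma+KM\gamma=K\gamma$, (2.9) gives
$$y_{k+1}=y_k+\beta_kKf(u_k). \tag{2.11}$$
Put $v_k=y_k/\|y_k\|$, so that $u_k=p(v_k)$ and $t_k=\|u_k\|$. By (2.10) and Lemma 1.2, $J$ is strictly differentiable at $u_k$ and $z_k=u_k-Kf(u_k)$. By (2.11) and the definition of $\beta_k$,
$$v_k-s_kz_k=\frac{1-s_kt_k}{\|y_k\|}\,y_{k+1}.$$
As $s_kt_k=o(1)$, this shows that $v_{k+1}=v_k(s_k)$.

Next we check that $v_0$ is smooth. By (2.8) and Lemma 2.2(2), the functions $M\sum_{j\ge k}\beta_j\gamma_j$ are bounded in every $C^m$, uniformly in $k$. Suppose the $e_k$ are uniformly bounded in $C^m(\overline\Omega)$, as they are for $m=1$. Then so are the $b_k$, and by (2.9) so are the $\Delta e_k$. The Schauder estimates then bound the $e_k$ uniformly in $C^{m+1}(\overline\Omega)$. By induction every $e_k$ is smooth. Since $r_0=0$, we obtain $y_0=w+e_0\in C^\infty(\overline\Omega)$.

**Part 5: the step size rule selects $s_k$.** Fix $k$ and write $u=u_k$, $z=z_k$ and $\hat\sigma=s_kt_k=(1+o(1))\sigma_k$. We have $|u|\le C1_B+o(1)\varphi$. By (2.4), (2.6) and (2.7),
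$$|z-(-1)^kc\varphi|\le\eta c\varphi\ \text{ in }\Omega,\qquad\big|u-\tfrac23(-1)^kc\hat\sigma\varphi\big|\le2\eta c\hat\sigma\varphi\ \text{ in }A. \tag{2.12}$$
Since $u$ is a peak, $\langle u,z\rangle=0$. Hence $\|z\|^2=-\int f(u)z$. By (2.7), (2.12) and $\int_B\varphi\le CR^2$,
$$\big|\|z\|^2-E\big|\le2\eta E. \tag{2.13}$$
In particular $1<\|z\|<2^{m_0+k}$.

For a trial step $s$ put $\sigma=st_k$, so that $p(v_k(s))=p(u-\sigma z)$. Let $|a-1|\le\eta$ and $\hat\sigma\le\sigma\le\delta/\|z\|_\infty$, and put $D(a,\sigma)=J(a(u-\sigma z))-J(au)$. Then
$$\begin{aligned}D(a,\sigma)={}&ac\int_A\big(|u-\sigma z|-|u|\big)+\tfrac12a^2\sigma^2\|z\|^2\\&-\int_A\big[F_0(a(u-\sigma z))-F_0(au)\big]-\int_B\big[F(a(u-\sigma z))-F(au)\big].\end{aligned}$$
We estimate the four terms for large $R$.

* By (2.12), $|u-\sigma z|-|u|$ differs on $A$ from $(\sigma-\frac43\hat\sigma)c\varphi$ by at most $5\eta\sigma c\varphi$. Also $c^2\int_B\varphi\le\eta E$. So the first term differs from $(\sigma-\frac43\hat\sigma)E$ by at most $8\eta\sigma E$.
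* The second term is at most $\eta\sigma E$, because $\sigma\le CR^{-2}$.
* The third has absolute value at most $\eta c\,a\sigma\int|z|\le2\eta\sigma E$, by the choice of $\delta$.
* The fourth has absolute value at most $C\sigma\int_B\varphi\le\eta\sigma E$.

Consequently
$$\big|D(a,\sigma)-(\sigma-\tfrac43\hat\sigma)E\big|\le12\eta\sigma E. \tag{2.14}$$

*The step $s_k$ is accepted.* We have $u_{k+1}=a(u-\hat\sigma z)$ with $a=1+o(1)$, and $J(au)\le J(u)$. By (2.13) and (2.14),
$$J(u_{k+1})-J(u)\le D(a,\hat\sigma)\le-(\tfrac13-12\eta)\hat\sigma E<-\tfrac14\hat\sigma\|z\|^2 .$$

*Every $s\ge2s_k$ increases the energy.* If $2\hat\sigma\le\sigma\le\delta/\|z\|_\infty$, then
$$J(p(u-\sigma z))-J(u)\ge D(1,\sigma)\ge(\tfrac13-12\eta)\sigma E>0 .$$
If $\sigma>\delta/\|z\|_\infty$, put $a=\delta/(\sigma\|z\|_\infty)<1$ and
$$y=a(u-\sigma z)=au-\delta z/\|z\|_\infty .$$
On $A$ we have $|y|\le2\delta$, so $-F(y)\ge c|y|/2$. On $B$ we have $|F(y)|\le C$. By (2.4) and (2.12), $\int_A|y|\ge R^n/C-o(1)$. Thus, for large $R$,
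$$J(p(u-\sigma z))\ge J(y)\ge R^n/C-C>J(w)+1>J(u).$$

So Step 5 selects $s_k$, and $(v_k)$ is the run generated by $v_0$. By (2.11), $y_k$ converges in $H$, and hence so does $u_k$. Finally $\sup_k\|u_k-w\|=o(1)$, the critical set is closed, and $w$ is not critical. For small $s_0$ this completes the proof of (1)–(3). ∎

**COROLLARY 2.1.** *In the setting of Theorem 2.1, let $N\in\mathbb N$ and a positive tolerance be given. There is a nonempty open set of initial guesses in $S$ whose runs satisfy $\|z_k\|>1$ for all $k\le N$, and for which Step 4 outputs a point $u$ with*
$$\|u-p(w_0)\|<\varepsilon,\qquad\operatorname{dist}(0,\partial J(u))>1 .$$

*Proof.* Increase $N$ so that $\|u_N-u_{N-1}\|$ is below the tolerance. Use primes for the run from $v_0'$, and let $v_0'\to v_0$. If $v_k'\to v_k$, then $u_k'\to u_k$, and $z_k'\to z_k$ by (2.10) and Lemma 1.2. The step $s_k$ satisfies (1.3) strictly, and the finitely many larger candidates violate it strictly. Hence $s_k'=s_k$ eventually, and $v'_{k+1}\to v_{k+1}$. Induction up to $N$ proves the assertion. ∎

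**REMARK 2.1.** All larger trial steps increase the energy. The same run therefore occurs if $\frac14$ in (1.3) is replaced by any smaller positive constant.

## 3 Convergence of the Algorithm from Rough Initial Guesses

We return to an arbitrary Borel function $f$ satisfying (1.1), and to a general $L$.

**DEFINITION 3.1.** *A function $v\in H$ is rough if $\nabla v$ does not agree with a Lipschitz map on any subset of $\Omega$ of positive measure.*

**LEMMA 3.1.**

(1) *If $v$ is rough, then $\nabla v\ne0$ a.e., and $av+g$ is rough for all $a\neq0$ and $g\in W$.*

(2) *There is a rough $\rho\in H$ that belongs to $C^{1,\alpha}(\overline\Omega)$ for every $\alpha<1$.*

(3) *If $\rho$ is rough and $v\in H$, then $v+\tau\rho$ is rough for all but countably many $\tau\in\mathbb R$.*

(4) *If $L\subset W$, the rough elements of $S$ form a dense $G_\delta$ subset of $S$.*

*Proof.* (1) The first assertion is immediate. For $g\in W$, the Sobolev map $\nabla g$ agrees with a Lipschitz map outside a set of arbitrarily small measure [4, Section 6.6]. This gives the second.

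(2) Let $N_j=10^{j^2}$ and define
$$\psi(t)=\sum_{j\ge1}\frac{10^j}{N_j}\sin(N_jt),\qquad\rho(x)=(K1)(x)\int_0^{x_1}\psi(t)\,dt .$$
The series converges in $C^\alpha$ for every $\alpha<1$.

Let $I\subset\mathbb R$ be a bounded set of positive measure. We have $|I\cap(I-\pi/N_j)|\to|I|$ and $\int_I\sin^2(N_jt)\,dt\to|I|/2$. So for large $j$ there is $t\in I$ with $t+\pi/N_j\in I$ and $|\sin(N_jt)|\ge\frac12$. In the difference quotient of $\psi$ between these two points, the $j$-th term has absolute value at least $10^j/\pi$. The earlier terms contribute at most $10^j/9$, and the later ones at most $1$. Thus $\psi$ is not Lipschitz on $I$.

If $\rho$ were not rough, then $\psi(x_1)$ would be Lipschitz on a compact subset of $\Omega$ of positive measure, since $K1$ is smooth and positive. By Fubini's theorem this contradicts what we have just proved.

(3) For each exceptional $\tau$, choose a set $I_\tau$ of positive measure on which $\nabla v+\tau\nabla\rho$ is Lipschitz. For $\tau\neq\tau'$, $\nabla\rho$ is Lipschitz on $I_\tau\cap I_{\tau'}$, so this intersection is null. There can be only countably many such sets.

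(4) Density follows from (3), applied to the rough function $\mathcal P\rho$. Let $\mathcal N_m$ be the set of $v\in H$ such that $\nabla v$ agrees, on a set of measure at least $1/m$, with a map on $\overline\Omega$ whose supremum norm and Lipschitz constant are at most $m$. The functions that are not rough form $\bigcup_m\mathcal N_m$.

Each $\mathcal N_m$ is closed. Indeed, along a subsequence of a convergent sequence in $\mathcal N_m$, the gradients converge a.e. and the Lipschitz maps converge uniformly. The two limits agree a.e. on the upper limit of the coincidence sets, which has measure at least $1/m$. ∎

The next lemma shows that summable step sizes are the only obstacle to convergence. Its proof follows the pattern of the smooth theory [9, 10].

**LEMMA 3.2.** *Let $p$ be continuous, and consider an infinite run such that*
$$\sup_k\|u_k\|<\infty,\qquad\inf_k|t_k|>0. \tag{3.1}$$
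*If $\sum s_k=\infty$, then $\liminf\|z_k\|=0$. Moreover, $\operatorname{dist}(u_k,Z)\to0$ for a nonempty compact connected set $Z$ of critical points with $Z\cap L=\emptyset$. In particular, $u_k$ converges if $Z$ contains an isolated critical point.*

*Proof.* The values $J(u_k)$ are bounded, so (1.3) gives $\sum s_k\|z_k\|^2<\infty$. Hence $\liminf\|z_k\|=0$. Since $s_k\le\lambda$, we also have
$$\|v_{k+1}-v_k\|\le2s_k\|z_k\|\to0 .$$

By Lemma 1.1(1), $v_k=\mathcal P(z_k+K\xi_k)/t_k$, where the $K\xi_k$ lie in a compact set. Let $V$ be the set of limits of $v_k$ along subsequences on which $z_k\to0$. Then $V$ is nonempty and compact, and $Z=p(V)$ consists of critical points outside $L$.

Fix $r>0$. By the same compactness, there is $\mu>0$ such that $\|z_k\|\ge\mu$ for all large $k$ with $\operatorname{dist}(v_k,V)\ge r$. For such $k$, let $k'>k$ be the first index with $\operatorname{dist}(v_{k'},V)<r$. Then
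$$\|v_k-v_{k'}\|\le\frac2\mu\sum_{j\ge k}s_j\|z_j\|^2,$$
and the right side tends to zero as $k\to\infty$. Thus $\limsup\operatorname{dist}(v_k,V)\le r$ for every $r>0$.

So $V$ is the cluster set of a relatively compact sequence whose increments tend to zero, and is therefore connected. The continuity of $p$ finishes the proof. ∎

**THEOREM 3.1.** *Let $f$ be a Borel function satisfying (1.1). Let $L\subset W$ be finite dimensional, let $p$ be a continuous peak selection, and let $v_0\in S$ be rough. Assume that the run satisfies (3.1) and*
$$s_k|t_k|\ne1\quad\text{for all }k. \tag{3.2}$$
*Then the run is infinite, $\partial J(u_k)=\{u_k-Kf(u_k)\}$ for every $k$, and $\sum s_k=\infty$. Consequently all the conclusions of Lemma 3.2 hold.*

*Proof.* Suppose $v_k$ is rough. Then $u_k=t_kv_k+\ell_k$ is rough. By Lemma 1.2, $z_k=u_k-Kf(u_k)$ is the only element of $\partial J(u_k)$. It is rough, hence nonzero, and it is orthogonal to $[L,v_k]$ by Lemma 1.1(2). Therefore $v_{k+1}=\alpha_kv_k+g_k$, where
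$$\alpha_k=\frac{1-s_k|t_k|}{\sqrt{1+s_k^2\|z_k\|^2}},\qquad g_k=\frac{s_k\,\mathrm{sign}(t_k)\,\mathcal PKf(u_k)}{\sqrt{1+s_k^2\|z_k\|^2}} .$$
The projection $\mathcal P$ is bounded on $W$. By (3.1) and (3.2),
$$\alpha_k\ne0,\qquad|\alpha_k-1|+\|g_k\|_W\le Cs_k .$$
In particular $v_{k+1}$ is rough. By induction, the run is infinite and all of the above holds for every $k$.

Suppose that $\sum s_k<\infty$. Then the products $\Pi_k=\alpha_0\cdots\alpha_{k-1}$ converge to some $\Pi\ne0$, and
$$v_k=\Pi_k\Big(v_0+\sum_{j<k}\frac{g_j}{\Pi_{j+1}}\Big)\longrightarrow\bar v=\Pi(v_0+g)\quad\text{with }g\in W .$$
Thus the limit $\bar v$ is still rough. So is $\bar u=p(\bar v)=\bar t\bar v+\bar\ell$, because $\bar t=\lim t_k\neq0$. By Lemma 1.2, $\partial J(\bar u)=\{\bar z\}$ and $z_k\to\bar z$, where $\bar z=\bar u-Kf(\bar u)$ is rough and hence nonzero.

Apply Lemma 1.1(3) at $\bar v$. It gives $s=\lambda2^{-m}$ with $2^m>\|\bar z\|$ for which (1.3) holds strictly at $\bar v$. Both inequalities persist at $v_k$ for large $k$, since $v_k\to\bar v$, $t_k\to\bar t$, $z_k\to\bar z$ and $p$ is continuous. Hence $s_k\ge s$ for all large $k$, which contradicts $\sum s_k<\infty$. ∎

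**REMARK 3.1.** (a) In [16], $L$ is spanned by previously found critical points. Then $L\subset W$ by Lemma 1.1(1).

(b) Condition (3.2) excludes a step that cancels the rough part of $v_k$ exactly. It holds whenever $\lambda\sup_k\|u_k\|<1$.

(c) The run in Theorem 2.1 satisfies every hypothesis of Theorem 3.1 except roughness, so that hypothesis cannot be dropped. Moreover, the open sets in Corollary 2.1 contain rough guesses. Hence the number of steps needed to reach $\|z_k\|\le1$ has no bound that is uniform over rough guesses of bounded energy.

(d) In [16, Remark 3.1(c)], a stopping test based on $\|\mathcal Pz_k\|$ is rejected because it may never be met, and Step 4 is adopted instead. Under the hypotheses of Theorem 3.1, the rejected test is met for every positive tolerance. By Corollary 2.1, Step 4 can accept a point with a large residual, however small the tolerance.

## 4 An Example

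The example in [16, Section 4] has $n=2$ and
$$h(s)=\begin{cases}4s^3,&|s|\le1,\\6s^5,&|s|>1.\end{cases}$$
It satisfies (h) with $q=\theta=6$. The following theorem therefore describes the algorithm for this example and for its perturbations by $c\int|u|$.

**THEOREM 4.1.** *Assume (h). Let $f=h-c\,\mathrm{sign}$ and $L=\{0\}$, and let $p$ be as in Lemma 2.1.*

(1) *If $c=0$, every run either stops at a nonzero critical point or satisfies the conclusions of Lemma 3.2.*

(2) *If $c>0$ and $v_0$ is rough, the conclusions of Lemma 3.2 hold for all $\lambda<\lambda_0$. Here $\lambda_0>0$ depends only on $f$, $\Omega$ and an upper bound for $J(p(v_0))$.*

(3) *If $c>0$ and $\Omega$ is a sufficiently large dilate of a given smooth bounded domain, then for every $\lambda>0$ some run with $v_0\in C^\infty(\overline\Omega)$ converges to a non-critical point.*

*Proof.* Every run satisfies (3.1), by Lemma 2.1 and the decrease of $J(u_k)$. By (2.2), the bound on $\|u_k\|$ does not depend on $\lambda$. So (2) follows from Theorem 3.1 and Remark 3.1(b). Assertion (3) follows from Theorem 2.1 after a translation.

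For (1), it suffices to show that $\sum s_k=\infty$ along an infinite run. Write $u=u_k$ and $z=z_k$, and take $\zeta=u-K\xi$ as in Lemma 1.1(2). Put $m=\xi/u$ where $u\ne0$, and $m=0$ elsewhere. Note that $\xi=0$ where $u=0$. Since $h(s)/s$ increases with $|s|$,
$$0\le m\le C(1+|u|^{q-2}),\qquad F(y)\ge F(u)+\tfrac12m\,(y^2-u^2)\quad\text{a.e., for all }y\in H.$$
Let $Q(y)=\|y\|^2-\int my^2$. Then $Q(u)=\langle\zeta,u\rangle=0$, so $J(y)\le J(u)+\frac12Q(y)$. For $\sigma=st_k\le1$,
$$Q(u-\sigma z)\le-2\sigma\langle\zeta,z\rangle+\sigma^2\|z\|^2\le-\sigma\|z\|^2 .$$
With $a=t(u-\sigma z)$ we obtain
$$J(p(v_k(s)))-J(u_k)\le-\tfrac12a^2st_k\|z_k\|^2 .$$
Thus (1.3) holds whenever $st_k\le1$ and $a\ge\frac34$.

Suppose that $\sum s_k<\infty$. The $z_k$ are bounded, so $v_k$ converges, and $u_k\to\bar u$ with $t(\bar u)=1$. By continuity of $t(\cdot)$, one fixed small dyadic multiple of $\lambda$ meets all the requirements of Step 5 for all large $k$. Then $s_k$ is bounded away from zero, a contradiction. ∎

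Assertion (1) is close in spirit to the results of [14, 15] and is included for comparison. Together with (3), it shows that within the family (2.1) the algorithm succeeds from every initial guess on every domain exactly when $c=0$.

## References

[1] A. Asl and M. L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of nonsmooth convex functions*, Optim. Methods Softw. 35 (2020), 223–242; arXiv:1711.08517.

[2] K. C. Chang, *Variational methods for nondifferentiable functionals and their applications to partial differential equations*, J. Math. Anal. Appl. 80 (1981), 102–129.

[3] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[4] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, 1992.

[5] L. Galeati and M. Gubinelli, *Noiseless regularisation by noise*, Rev. Mat. Iberoam. 38 (2022), 433–502.

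[6] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[7] A. A. Goldstein, *Optimization of Lipschitz continuous functions*, Math. Program. 13 (1977), 14–22.

[8] Y. Li and J. Zhou, *A minimax method for finding multiple critical points and its applications to semilinear PDEs*, SIAM J. Sci. Comput. 23 (2001), 840–865.

[9] Y. Li and J. Zhou, *Convergence results of a local minimax method for finding multiple critical points*, SIAM J. Sci. Comput. 24 (2002), 865–885.

[10] W. Liu, Z. Xie and W. Yi, *Nonmonotone local minimax methods for finding multiple saddle points*, arXiv:2109.01865.

[11] J. Mankau and F. Schuricht, *A nonsmooth nonconvex descent algorithm*, arXiv:1910.11199.

[12] M. Marcus and V. J. Mizel, *Every superposition operator mapping one Sobolev space into another is continuous*, J. Funct. Anal. 33 (1979), 217–229.

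[13] P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Study 3 (1975), 145–173.

[14] X. Yao, *A minimax method for finding saddle critical points of upper semi-differentiable locally Lipschitz continuous functional in Hilbert space and its convergence*, Math. Comp. 82 (2013), 2087–2136.

[15] X. Yao, *Convergence analysis of a minimax method for finding multiple solutions of hemivariational inequality in Hilbert space*, Adv. Comput. Math. 42 (2016), 1331–1362.

[16] X. Yao and J. Zhou, *A local minimax characterization for computing multiple nonsmooth saddle critical points*, Math. Program. 104 (2005), 749–760.

[17] W. P. Ziemer, *Weakly Differentiable Functions*, Springer, New York, 1989.
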